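# On the Noise Levels at Which Simultaneous Orthogonal Matching Pursuit Succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for simultaneous orthogonal matching pursuit (SOMP) are thresholds: given enough measurement vectors, the joint support is recovered when the Gaussian noise is weak enough. This paper asks whether SOMP itself has such a threshold, and shows that in general it does not. For almost every matrix and every support satisfying the exact recovery condition, either noise never makes SOMP fail, or there is a signal for which more noise turns failure into success. With $n$ atoms, on all but at most $n/s$ of these supports of size $s$, success and failure can alternate at any finite list of levels within a band. We characterize the supports on which the band is the whole half-line. With $D$ distinct nonzero signals, the largest possible number of intervals of success is $D2^s$ up to a factor $O(ns)$. Finally, for a class of nearly orthogonal instances, the first interval ends between two explicit bounds whose ratio is about $\sqrt s$, and it is NP-hard to tell near which one.

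## 1 Introduction

SOMP [2] estimates the common support of $K$ sparse vectors from noisy linear measurements. Determe, Louveaux, Jacques and Horlin [1] proved that its probability of error decays exponentially in $K$ when the signal-to-noise ratio (SNR) exceeds a floor.

Speaking of a floor suggests that the noise levels at which SOMP succeeds form an interval. This holds for an optimal decoder, which can always add noise to its own input. We examine whether it holds for SOMP.

### 1.1 Objective and signal model

The measurements are
$$y_k=\Phi x_k+e_k,\qquad 1\le k\le K,$$
where the $e_k\sim\mathcal N(0,\sigma^2I_m)$ are independent. This is the model of [1] with equal variances. The columns $\phi_1,\dots,\phi_n$ of $\Phi\in\mathbb R^{m\times n}$, called *atoms*, have unit norm.

The sequence $(x_k)$ takes finitely many values, each with a positive limiting frequency. These frequencies form a probability distribution $\nu$, which we call the *signal*. It has $D$ distinct nonzero values, and their joint support $S$ has size $s<n$. Atoms indexed by $S$ are *correct*.

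Our objective is to describe the set of $\sigma$ for which SOMP recovers $S$ as $K\to\infty$, with $\Phi$ and $\nu$ fixed.

### 1.2 Detailed contribution

All our constructions satisfy the exact recovery condition, so SOMP succeeds on them without noise. We call a maximal interval of successful noise levels a *window*.

- **Windows occur on nearly every support.** For almost every matrix and all but at most $n/s$ supports satisfying the condition, any finite pattern of success and failure within a band is produced by some signal (Theorem 1). On every support satisfying it, noise that can hurt can also help (Corollary 1).
- **Some supports produce every pattern.** We characterize the supports on which the band is $(0,\infty)$. Almost every matrix of coherence below $1/5$ has one of size 2 or 3 (Theorem 2).
- **Windows can be exponentially numerous.** There are at most $2nsD2^s$ of them, and large random matrices admit signals with at least $D2^{s-7}$ (Theorem 3).
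- **The best floor is hard to locate.** On a class of nearly orthogonal instances, an elementary estimate within a factor $\sqrt s$ is essentially the best possible in polynomial time, unless P = NP (Theorem 4).

### 1.3 Related work

The closest work is [1, Section 5.2]. It identifies the two mechanisms used here: projection gives the atoms unequal noise variances, and the absolute value shifts the mean of each correlation. It argues informally that noiseless success is neither necessary nor sufficient for success in noise, but does not study the set of successful levels.

The guarantees in [5], [6] and [7] are also sufficient conditions. For $K=1$, Amiraz, Krauthgamer and Nadler [8] prove that such a condition is tight in the worst case. I know of no earlier study of monotonicity in the noise level for a fixed instance of SOMP.

Noise can help a suboptimal detector [9], and some physical systems have several beneficial noise levels [10]. Theorem 3 is analogous to the exponential lower bound for the Lasso path [11]. Theorem 4 is in the spirit of [12]. Unlike the hardness of computing restricted isometry constants [13], it concerns a given, well-conditioned support.

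The proofs borrow column pivoting [14], Chebyshev systems [15], differencing of ridge functions [16], decaying coefficients that fix a greedy order [17], and the simulation of NOR circuits by greedy independent sets [18].

### 1.4 Outline

Section 2 describes SOMP and its limit, and Section 3 gathers the prerequisites. Section 4 treats very low and very high noise. Sections 5 and 6 state the main results, and Section 7 gives a small example. The longer proofs are in the Appendix.

### 1.5 Conventions

For an index set $T$, the matrix $\Phi_T$ holds the atoms indexed by $T$, and $Q_T$ is the orthogonal projector onto the orthogonal complement of their span. The superscript $+$ denotes the pseudoinverse. Vectors supported in $S$ are identified with elements of $\mathbb R^S$. From now on, $x_j$ denotes the $j$-th entry of a vector $x$.

The point mass at $x$ is $\delta_x$. Expectations are over independent $x\sim\nu$ and $g\sim\mathcal N(0,1)$. We write $\beta=\sqrt{2/\pi}$.

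## 2 Simultaneous orthogonal matching pursuit

SOMP starts from $T=\emptyset$. It then adds to $T$, $s$ times, an index $j\notin T$ maximizing $\sum_k|\langle Q_T\phi_j,y_k\rangle|$. Define
$$q_j(T)=\|Q_T\phi_j\|_2,\qquad b_j(T)=\langle Q_T\phi_j,\Phi x\rangle,\qquad F_j(T)=\mathbb E\,|b_j(T)+\sigma q_j(T)g|.$$

A *run* is a sequence of $s$ picks, each maximizing $F_j(T)$, with ties broken in any way. A level $\sigma>0$ is *good* if every run returns $S$, and *bad* if none does.

**Lemma 1.** *As $K\to\infty$, the probability that SOMP returns $S$ tends to 1 at good levels and to 0 at bad levels. Both sets of levels are open.*

*Proof.* There are finitely many metrics. Divided by $K$, each converges in probability to the corresponding $F_j(T)$. With probability tending to 1, they inherit all strict inequalities between their limits, so SOMP follows a run. Strict inequalities also survive small changes of $\sigma$, so every run at a nearby level is a run at $\sigma$. ∎

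The *windows* are the connected components of the set of good levels. We write $\sigma^\star$ for the right end of the window that begins at 0. It determines the best SNR floor that any theorem could certify for the instance.

## 3 Technical prerequisites & notations

### 3.1 Exact recovery condition and pivoting

A support satisfies the *exact recovery condition* (ERC) if $\Phi_S$ has full column rank and $\|\Phi_S^+\phi_j\|_1<1$ for all $j\notin S$. This holds whenever the coherence $\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ is below $1/(2s-1)$ [3].

The matrix is in *general position* (of order $s$) if no two atoms are orthogonal and, whenever $1\le|T|<s$, the numbers $q_j(T)$, $j\notin T$, are positive and distinct. For $m\ge s\ge2$, almost every matrix with unit columns has this property.

Starting from $T=\{i\}$, repeatedly add the index with the largest $q_j(T)$. This is Gram–Schmidt with column pivoting. Let $G_s(i)$ be the resulting set of size $s$. A support $S$ is

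- *closed* if $G_s(i)=S$ for every $i\in S$;
- *mixed* if $G_s(i)=S$ for some but not all $i\in S$.

Distinct closed supports of size $s$ are disjoint, so there are at most $n/s$ of them.

### 3.2 On the folded normal distribution

Let $h(t)=\mathbb E|t+g|-\beta$. This function is even, with $h(0)=h'(0)=0$, $h''(t)=\beta e^{-t^2/2}$ and $h'(\infty)=1$. When $q_j>0$,
$$F_j=\sigma q_j\big[\beta+\mathbb E\,h\big(b_j/(\sigma q_j)\big)\big].\tag{1}$$

For real $b$ and $\tau\ge0$,
$$\max(|b|,\beta\tau)\le\mathbb E|b+\tau g|\le|b|+\beta\tau.\tag{2}$$

The formula for $h''$ shows that $h'$ is concave on $[0,\infty)$ and that, for $t\ge0$ and $\lambda\ge1$,
$$h'(\lambda t)\le\lambda h'(t),\quad h(\lambda t)\le\lambda^2h(t),\quad th'(t)\le2h(t),\quad t^2-t^4\le\tfrac2\beta h(t)\le t^2.\tag{3}$$

By Rolle's theorem, a nontrivial combination of $N$ distinct real exponentials has at most $N-1$ real zeros. This yields our interpolation tool.

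**Lemma 2.** *Let $0<\sigma_1<\dots<\sigma_N$.*

*(i) For $0<t_1<\dots<t_N$, the matrix $[h'(t_a/\sigma_c)]_{a,c}$ is invertible.*

*(ii) Let $I_0,\dots,I_N$ be nonempty, disjoint, bounded open intervals of $(0,\infty)$, in increasing order, and let $f_a(\sigma)=\int_{I_a}h'(t/\sigma)\,dt$. Then $[f_a(\sigma_c)]_{a,c\ge1}$ is invertible. The unique combination $f=f_0+\sum_{a\ge1}c_af_a$ vanishing at $\sigma_1,\dots,\sigma_N$ changes sign at these points and has no other positive zero.*

## 4 Results on SOMP at low and high noise

At low noise, the noiseless argument of [3], [4] applies. At high noise, the signal influences only the first pick, because that pick is made while all the $q_j$ are equal.

**Lemma 3.** *Let $S$ satisfy the ERC, and fix a signal with joint support $S$.*

*(i) At every noise level, the first pick of every run is correct.*

*(ii) For small $\sigma$, we have $\max_{i\in S\setminus T}F_i(T)>\max_{j\notin S}F_j(T)$ for all $T\subsetneq S$. In particular, small levels are good.*

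*(iii) If $\Phi$ is in general position and $\sigma$ is large, a run beginning with $i$ returns $G_s(i)$.*

## 5 Prescribing the noise levels at which SOMP fails

### 5.1 Arbitrary patterns within a band

The idea is to find a signal for which all correct atoms tie at the first iteration, and for which the outcome depends on how the tie is broken. Such a signal exists because a run starting with an atom never faces a later comparison involving that atom. A small perturbation then breaks the tie in a direction that depends on $\sigma$.

**Theorem 1.** *Let $\Phi$ be in general position. Let $S$ satisfy the ERC and not be closed. There is $\rho>1$, depending only on $\Phi$ and $S$, with the following property. For every $N\ge0$ and all*
$$0<\sigma_0<\sigma_1<\dots<\sigma_{N+1}\le\rho\sigma_0,$$
*some signal with joint support $S$ makes $(\sigma_a,\sigma_{a+1})$ good for even $a$ and bad for odd $a$.*

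On a closed support, Lemma 3 shows that all large levels are good, whatever the signal. Any bad level is therefore followed by a good one. Together, the two cases give a dichotomy.

**Corollary 1.** *Let $\Phi$ be in general position and let $S$ satisfy the ERC. Either no signal with joint support $S$ has a bad level, or some such signal has a bad level below a good one.*

In the second case, adding independent noise to the measurements raises the limiting probability of recovery from 0 to 1.

### 5.2 Arbitrary patterns on the whole half-line

**Theorem 2.** *(a) Let $\Phi$ be in general position and let $S$ satisfy the ERC. Then $S$ is mixed if and only if, for every $N\ge0$ and all*
$$0=\sigma_0<\sigma_1<\dots<\sigma_N<\sigma_{N+1}=\infty,$$
*some signal with joint support $S$ makes $(\sigma_a,\sigma_{a+1})$ good for even $a$ and bad for odd $a$. One can take $D\le N+1$.*

*(b) If $2\le s<n-1$ and $\Phi$ is in general position of order $s+1$, then $\Phi$ has a mixed support of size $s$ or $s+1$.*

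By Lemma 3(ii) and Theorem 3(a) below, the good levels under the ERC always form finitely many open intervals, the first beginning at 0. Theorem 2 shows that, up to finitely many points, this is the only restriction.

## 6 The number of windows and the end of the first one

### 6.1 SOMP on nearly orthogonal atoms

Define
$$\mu=\max_{i\in S,\ j\ne i}|\langle\phi_i,\phi_j\rangle|,\qquad P_j=\tfrac2\beta\,\mathbb E\,h(x_j/\sigma),\qquad W_j(T)=\sum_{i\in T}\langle\phi_j,\phi_i\rangle^2.$$
The rescaled metric $\widetilde F_j=2\big(F_j/(\beta\sigma)-1\big)$ produces the same runs as $F_j$.

**Lemma 4.** *If $s\mu\le1/4$, then for $T\subsetneq S$ and $j\notin T$,*
$$\widetilde F_j(T)=P_j-\big(1+O(s\mu)\big)W_j(T)+O\Big(s\mu\sum_{i\in S}P_i\Big),$$
*with absolute implied constants.*

SOMP thus behaves like a greedy process on a weighted graph, in which each pick lowers the scores of its neighbors. Appendix F builds a graph on which this process computes the binary digits of the SNR and feeds them to an arbitrary Boolean circuit. The output of the circuit decides whether SOMP succeeds.

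### 6.2 Bounds on the number of windows

**Theorem 3.** *(a) For every matrix and every signal, there are at most $2nsD2^s$ windows.*

*(b) Fix $s\ge7$ and $D\ge1$. Let the atoms be independent and uniform on the unit sphere, with $m,n\to\infty$ and $\log n=o(m)$. With probability tending to 1, some signal with these values of $s$ and $D$ has at least $D2^{s-7}$ windows, separated by bad levels. For $D=1$, all the sparse vectors can be taken equal.*

Part (b) uses the ensemble simulated in [1]. Its proof needs only $s+1$ of the atoms, so the lower bound is also attained with $n=s+1$ and arbitrarily small coherence.

### 6.3 Hardness of locating the floor

Call an instance *$\epsilon$-flat* if

- all the sparse vectors equal one vector $x$, with $1\le|x_i|\le1+\epsilon$ on $S$;
- the incorrect atoms are orthogonal to the correct ones;
- $0<\mu\le\epsilon/s^2$.

As an input, an instance consists of the rational vector $x$ and the rational Gram matrix of $\Phi$.

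**Theorem 4.** *There are absolute constants $C,\epsilon_0>0$ such that the following holds for each fixed $0<\epsilon\le\epsilon_0$.*

*(a) On an $\epsilon$-flat instance, every $\sigma\le(1-C\epsilon)/(\mu\sqrt s)$ is good and every $\sigma\ge(1+C\epsilon)/\mu$ is bad.*

*(b) On $\epsilon$-flat instances, it is NP-hard to distinguish between*
$$\sigma^\star\le\frac{1+\epsilon}{\mu\sqrt s}\qquad\text{and}\qquad\sigma^\star\ge\frac{1-\epsilon}{\mu}.$$

Unless P = NP, every efficiently computable SNR floor that guarantees asymptotic recovery is therefore too high by nearly a factor $\sqrt s$, in amplitude, on some instances.

## 7 A numerical example

Take $S=\{1,2\}$ and three atoms with
$$\langle\phi_1,\phi_2\rangle=0.28,\qquad\langle\phi_1,\phi_3\rangle=0.3,\qquad\langle\phi_2,\phi_3\rangle=0.$$
The ERC holds, since $\|\Phi_S^+\phi_3\|_1=5/12$. Let $(b_1(\emptyset),b_2(\emptyset))$ equal $(20,0)$ with frequency $10^{-4}$, $(0,1)$ with frequency $10^{-2}$, and $(0,0)$ otherwise. By (1), the larger of the two middle columns below decides the first pick.

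| $\sigma$ | $10^{-4}h(20/\sigma)$ | $10^{-2}h(1/\sigma)$ | First pick |
|---|---|---|---|
| 1 | $1.92\cdot10^{-3}$ | $3.69\cdot10^{-3}$ | 2 |
| 4 | $4.20\cdot10^{-4}$ | $2.48\cdot10^{-4}$ | 1 |

At $\sigma=1$, inequality (2) gives $F_1(\{2\})\le0.96\beta+0.0048<\beta\le F_3(\{2\})$, so this level is bad. At $\sigma=4$, we have $q_2(\{1\})>q_3(\{1\})$ and $|b_2(\{1\})|\ge|b_3(\{1\})|$, so this level is good. Adding 12 dB of noise turns failure into success.

## 8 Conclusion

Even under the ERC, the noise levels at which SOMP succeeds need not form an interval. They can form any finite union of intervals beginning at zero, and the end of the first interval is hard to approximate. This is consistent with [1], whose guarantee covers part of the first window.

The results concern designed signals in the limit $K\to\infty$. The band in Theorem 1 may be narrow, and resolving narrow windows requires a large $K$. How many windows a typical signal has remains open.

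## Appendix: Technical proofs

### A. Proof of Lemma 2

Suppose the matrix in (i) is singular. Then a nontrivial combination $\sum_ac_ah'(t_a\tau)$ vanishes at $N$ positive values of $\tau$, and also at $\tau=0$. Its derivative $\beta\sum_ac_at_ae^{-t_a^2\tau^2/2}$ has $N$ positive zeros. This is impossible for a combination of $N$ exponentials in $\tau^2$.

Increasing tuples form a connected set, so the sign of the determinant in (i) depends only on its size. Integrating each row over its interval shows that the determinants built from the $f_a$ at increasing levels are also nonzero and of constant sign.

Now take the determinant with rows $f_0,\dots,f_N$ and columns $\sigma,\sigma_1,\dots,\sigma_N$. As a function of $\sigma$, it is a nonzero multiple of $f$. Sorting its columns shows that it vanishes only at the $\sigma_c$ and changes sign at each of them. ∎

### B. Proof of Lemma 3

Let $T\subsetneq S$, $j\notin S$ and $c=\Phi_S^+\phi_j$. The residual $Q_T\Phi x$ lies in the range of $\Phi_S$, so
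$$b_j(T)=\sum_{i\in S\setminus T}c_ib_i(T).$$
The residual is nonzero with positive probability, so the $b_i(T)$ do not all vanish.

Since $h$ is even and convex with $h(0)=0$,
$$\mathbb E\,h(b_j(\emptyset)/\sigma)\le\|c\|_1\max_{i\in S}\mathbb E\,h(b_i(\emptyset)/\sigma).$$
With (1) and $\|c\|_1<1$, this proves (i).

Likewise, $\mathbb E|b_j(T)|<\max_{i\in S\setminus T}\mathbb E|b_i(T)|$, which gives (ii) by continuity at $\sigma=0$. Finally, (2) gives $|F_j-\beta\sigma q_j|\le\mathbb E|b_j|$, which proves (iii). ∎

### C. Proof of Theorem 1

The metrics are homogeneous in $(x,\sigma)$, so we may take $\sigma_0=1$. Supports of size 1 are closed, so $s\ge2$. We abbreviate $b_i=b_i(\emptyset)$. The forms $b_i$, $i\in S$, are linear coordinates on $\mathbb R^S$.

Call a finitely supported distribution on $\mathbb R^S$ *balanced* if these coordinates all have the same law. Balanced distributions form a convex set containing $\delta_0$.

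A *comparison* is a triple $(T,v,j)$ with $\emptyset\ne T\subsetneq S$, $v\in S\setminus T$ and $j\notin T\cup\{v\}$. Its value $\Lambda=F_v(T)-F_j(T)$ is linear in the distribution. Until Step 3, we fix $\sigma=1$. By general position, $\Lambda(\delta_0)=\beta(q_v(T)-q_j(T))\ne0$.

Suppose the first pick is forced to be $i\in S$. If no comparison with $i\in T$ vanishes, the signs of these comparisons determine whether the remaining picks complete $S$. We say accordingly that the start $i$ *succeeds* or *fails*.

**Step 1: if $(T,v,j)$ and $(T',v',j')$ are comparisons with $v\in T'$, their values $\Lambda$ and $\Lambda'$ are not proportional on balanced distributions.**

Write $b_v(T)=b_v-\sum_{l\in T}\gamma_lb_l$, where $\gamma=\Phi_T^+\phi_v$. No two atoms are orthogonal, so $\gamma_l\ne0$ for some $l\in T$. Choose three directions in $\mathbb R^S$:

- $\xi_1$ is the $v$-th standard basis vector;
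- $\xi_2$ has $b_v=1$ and all other $b$-coordinates zero;
- $\xi_3$ has $b_l=1$ and all other $b$-coordinates zero.

On these directions, the form $b_v(T)$ takes the nonzero values $q_v(T)^2$, $1$ and $-\gamma_l$.

For $x\in\mathbb R^S$ and $\tau>0$, consider the eight points $x+\tau\sum_{a\in A}\xi_a$, where $A\subseteq\{1,2,3\}$. Let $\Delta_+$ be the sum of the point masses with $|A|$ odd, and $\Delta_-$ the sum of those with $|A|$ even. The third difference $\Delta_+-\Delta_-$ annihilates every function that is constant along one of the three directions.

In particular, it annihilates every function of a single $b_i$. Thus $\Delta_+$ and $\Delta_-$ have the same $b_i$-marginal $m_i$, of mass 4. Let $\kappa$ be a rescaled product measure whose $b_i$-marginal is $\sum_{i'\ne i}m_{i'}$ for each $i$. Both distributions $(\Delta_\pm+\kappa)/(4s)$ are balanced.

The integrand of $\Lambda'$ is constant along $\xi_1$, because $v\in T'$. So $\Lambda'$ takes the same value on these two distributions. If $\Lambda$ were a multiple of $\Lambda'$, it would do so too, for all $x$ and $\tau$.

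For $w\in\{v,j\}$, let $\alpha_w$ be the linear form $b_w(T)/q_w(T)$. Dividing by $\tau^3$ and letting $\tau\to0$, we would obtain from (1), for all $x$,
$$q_v(T)\Big(\prod_{a=1}^3\alpha_v(\xi_a)\Big)h'''(\alpha_v(x))=q_j(T)\Big(\prod_{a=1}^3\alpha_j(\xi_a)\Big)h'''(\alpha_j(x)).$$
Here $h'''(t)=-\beta te^{-t^2/2}$, and the coefficient on the left is nonzero. Comparing zero sets shows that $\alpha_j$ is a nonzero multiple of $\alpha_v$. Comparing decay rates gives $\alpha_j=\pm\alpha_v$. The identity then yields $q_j(T)=q_v(T)$, contrary to general position.

**Step 2: a balanced signal for which the start matters.**

Let $\nu_1$ give one uniformly chosen coordinate $b_i$ a large fixed value, and the others the value zero. This distribution is balanced. Its joint support is $S$, since $(\Phi_S^{\mathrm T}\Phi_S)^{-1}$ has a positive diagonal. By homogeneity, the strict inequalities of Lemma 3(ii) hold at $\sigma=1$.

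For each pair of comparisons in Step 1, the functional $\Lambda/\Lambda(\delta_0)-\Lambda'/\Lambda'(\delta_0)$ is not identically zero on balanced distributions. Mix small amounts of suitable balanced distributions into $\nu_1$, one after another, so that all these functionals are nonzero at $\nu_1$ and the strict inequalities still hold.

Put $\nu_t=(1-t)\delta_0+t\nu_1$. Each comparison vanishes for at most one $t\in[0,1]$, and two comparisons as in Step 1 never vanish for the same $t$.

Near $t=0$ some start fails, because $S$ is not closed. Near $t=1$ every start succeeds. Hence some comparison $(T,v,j)$ vanishes at a point $t^*\in(0,1)$ such that some start fails just below $t^*$ and all succeed just above it.

No comparison whose set contains $v$ vanishes at $t^*$. The start $v$ therefore succeeds just below $t^*$ as well. Fix such a $t$. Then $\nu_t$ has joint support $S$, no comparison vanishes, one start $i_+$ succeeds and another start $i_-$ fails. Choose $\rho>1$ so that no comparison vanishes for $\sigma\in[1,\rho]$.

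**Step 3: breaking the tie.**

Apply Lemma 2 with $I_a=(a+1,a+2)$. Changing the overall sign if necessary, we obtain $f=\sum_{a=0}^Nc_af_a$ that is positive on $(\sigma_a,\sigma_{a+1})$ for even $a$ and negative for odd $a$.

Define *switch vectors* $x^a$ as follows. The coordinates $b_{i_+}$ and $b_{i_-}$ are the endpoints of $I_a$, the larger one going to $i_+$ if $c_a>0$ and to $i_-$ otherwise. All other $b$-coordinates are zero. Take the signal
$$\nu=\Big(1-\eta\sum_a|c_a|\Big)\nu_t+\eta\sum_a|c_a|\,\delta_{x^a}.$$
For small $\eta>0$, all comparisons keep their signs on $[1,\rho]$.

Since $\nu_t$ is balanced, (1) gives
$$F_{i_+}(\emptyset)-F_{i_-}(\emptyset)=\eta f(\sigma),\tag{4}$$
and the other correct atoms have smaller metrics than these two. By Lemma 3(i), the first pick is $i_+$ where $f>0$ and $i_-$ where $f<0$. ∎

### D. Proof of Theorem 2

**Necessity in (a).** If $S$ is not mixed, Lemma 3 shows that large levels are either good for every signal or bad for every signal. One parity of $N$ is then impossible.

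**Sufficiency in (a).** Choose $i_\pm\in S$ with $G_s(i_+)=S\ne G_s(i_-)$. Let $i_0=i_+,i_1,\dots,i_{s-1}$ be the pivoting order, and put $T_t=\{i_0,\dots,i_{t-1}\}$. Define a *guide vector* $x^0$ by $x^0_{i_t}=\lambda^t$. For this vector,
$$b_j(T_t)=\lambda^t\big(\langle Q_{T_t}\phi_j,Q_{T_t}\phi_{i_t}\rangle+O(\lambda)\big).$$

Fix $\lambda>0$ so small that
$$|b_{i_t}(T_t)|>|b_j(T_t)|\tag{5}$$
for all $j\notin T_{t+1}$ when $t\ge1$, and for all $j\in S\setminus\{i_+\}$ when $t=0$. The first case is possible because $q_jq_{i_t}<q_{i_t}^2$. The second is possible because the correct atoms are linearly independent.

For small $y>0$, let $I_0$ be the open interval between the values of $|b_{i_-}(\emptyset)|$ and $|b_{i_+}(\emptyset)|$ at $yx^0$. Let $I_a=(a+1,a+2)$ for $a\ge1$, and take $f=f_0+\sum_{a\ge1}c_af_a$ from Lemma 2.

Since $f_0(\sigma_c)=O(y^2)$ for $1\le c\le N$, we have $c_a=O(y^2)$. The length $|I_0|$ is proportional to $y$. Hence $f(0+)=|I_0|+\sum_{a\ge1}c_a>0$ for small $y$, and $f$ has the required signs.

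Give $yx^0$ frequency $\eta$. Give the switch vectors $x^a$ of Appendix C frequencies $\eta|c_a|$ for $a\ge1$, and give the zero vector the remaining frequency. The joint support is $S$, and (4) holds. By (5), the atom $i_+$ beats every correct atom other than $i_-$ at the first iteration. The sign of $f$ therefore decides the first pick.

It remains to follow the two possible starts. By (5) and $c_a=O(y^2)$, we can fix $y$ so that $\mathbb E|b_{i_t}(T_t)|>\mathbb E|b_j(T_t)|$ for $t\ge1$ and $j\notin T_{t+1}$. Let $p=O(\eta)$ be the total frequency of the nonzero vectors. By (2),
$$F_{i_t}(T_t)-F_j(T_t)\ge\beta\sigma\big((1-p)q_{i_t}-q_j\big)+\mathbb E|b_{i_t}|-\mathbb E|b_j|.$$
For small $\eta$ this is positive at every $\sigma$, so a run beginning with $i_+$ returns $S$.

A run begins with $i_-$ only when $\sigma\ge\sigma_1$. There $F_j=\beta\sigma q_j+O(\eta)$ uniformly. For small $\eta$, the run returns $G_s(i_-)\ne S$.

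**Part (b).** If no support of size $r$ is mixed, then $i'\in G_r(i)$ implies $G_r(i')=G_r(i)$. The sets $G_r(i)$ then partition the indices. Suppose this holds for both $r=s$ and $r=s+1$. Since $G_s(i)\subset G_{s+1}(i)$, a set of size $s+1$ is a disjoint union of sets of size $s$. This is impossible for $s\ge2$. ∎

### E. Proof of Lemma 4

Gershgorin's theorem gives $\|\Phi_T^{\mathrm T}\Phi_T-I\|\le s\mu$. Hence $1-q_j^2=(1+O(s\mu))W_j(T)$. Since $W_j(T)\le s\mu^2\le\mu$, we also have
$$2(1-q_j)=(1+O(s\mu))W_j(T).$$

For $i\in S\setminus T$,
$$|\langle Q_T\phi_j,\phi_i\rangle-\langle\phi_j,\phi_i\rangle|\le\sqrt{(1-q_j^2)(1-q_i^2)}=O(\mu).$$
Thus $b_j(T)/q_j=x_j+O(s\mu\|x\|_\infty)$. The mean value theorem and (3) give
$$q_j\,h\big(b_j(T)/(\sigma q_j)\big)=h(x_j/\sigma)+O\big(s\mu\,h(\|x\|_\infty/\sigma)\big).$$
Bound $h(\|x\|_\infty/\sigma)$ by $\sum_{i\in S}h(x_i/\sigma)$, take expectations and use (1). ∎

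### F. A graph that evaluates a circuit

Consider a circuit $\mathcal C$ with inputs $0,\dots,d-1$ and gates $1,\dots,r$, the last gate being the output. Each gate is either the negation of an input or the NOR of one or two earlier gates. Each input feeds at most one gate. Every Boolean circuit can be put in this form in polynomial time. For an integer $0\le z<2^d$, let $\mathcal C(z)$ be the output on the binary digits of $z$.

Fix integers $\ell\ge2$ and $U\ge2^{d+2}$. The graph has a root, $d$ digit vertices, $r$ gate vertices and $\ell$ leaves. Put $w_i=2(r+2)U^i$. The *slope* $w_v$ of a vertex is $w_i$ for digit $i$, $w_d$ for the root, and zero otherwise. The nonzero edge weights $\omega$ are as follows.

| Edge | Weight |
|---|---|
| root and digit $i$ | $w_i(U+2^i-\tfrac12)$ |
| digits $i<i'$ | $w_i2^{i'}$ |
| root and gate $a$ | $a$ |
| root and a leaf | $r+1$ |
| a gate and each of its inputs | $r+2$ |
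| output gate and a leaf | $L$ |

Let $M$ be the total weight of the edges outside the last row, and require $L\ge M$. Given real numbers $B$ and $u$, the *score* of $v\notin T$ is
$$B+w_vu-\sum_{v'\in T}\omega(v,v').$$

**Lemma 5.** *Identify $S$ with the vertex set, and let $u\ge1$ and $B\ge L+M+1$. Suppose that at level $\sigma$ there is $\theta>0$ such that, for all $T\subsetneq S$:*

- *$\widetilde F_v(T)/\theta$ is within $1/4$ of the score of $v$, for each $v\in S\setminus T$;*
- *$|\max_{j\notin S}\widetilde F_j(T)/\theta|\le1/4$.*

*Then the following hold.*

*(i) If $\mathcal C$ is identically 1, then $\sigma$ is good.*

*(ii) If $u=U+z$ for an integer $0\le z<2^d$, and $B\le\ell L-1$, then $\sigma$ is good when $\mathcal C(z)=1$ and bad when $\mathcal C(z)=0$.*

*Proof.* Consider *restricted runs*, which maximize the metric over $S\setminus T$ only. Every run agrees with a restricted run until it leaves $S$. The level is therefore good if every pick of every restricted run has score at least 1. It is bad if every restricted run has a pick of score at most $-1$.

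A restricted run never picks a vertex whose score is lower than that of another candidate by 1 or more. In particular, it picks the root first. Call the score minus $B$ the *excess*. The *opening* is the part of the run up to and including the first pick of a leaf or of the output gate. After the root is picked, the leaves have excess $-(r+1)$ throughout the opening.

*The gates.* A gate with a picked neighbor other than the root has excess at most $-(r+3)$, so it cannot be picked in the opening. Thus two adjacent gates are never both picked in the opening.

Conversely, suppose that no input of gate $a$ is picked in the opening. Consider the first pick among the leaves and the gates $a,\dots,r$. At that moment gate $a$ has excess $-a$, and the other vertices of this set have excess at most $-a-1$. So the pick is gate $a$.

Give a gate the value 1 if it is picked in the opening, and 0 otherwise. These values satisfy all the NOR equations. Since each input feeds at most one gate, they are the gate values of $\mathcal C$ on some input $z'$.

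*The digits.* Let $u=U+z$. We show by induction that the picks following the root are the 1-digits of $z$, in decreasing order. Suppose the leading ones have been picked, leaving the remainder $\bar z$.

A 0-digit $i$ whose higher 1-digits are all picked has excess at most
$$w_i\big((z\bmod2^i)+\tfrac12-2^i\big)\le-w_i/2\le-(r+2).$$
Scores never increase, so this digit is not picked in the opening.

If $\bar z>0$, its leading digit $i$ has excess $w_i(\bar z+\frac12-2^i)\ge w_i/2$. Lower digits have excess at most $w_{i-1}2^d\le w_i/4$, while gates and leaves have negative excess. So digit $i$ is picked next.

It follows that a gate negating a digit is picked in the opening exactly when that digit is 0. We may therefore take $z'=z$.

*The outcome.* If $\mathcal C(z')=1$, the output gate precedes all leaves. Each pick then has at most one edge from the last row of the table to earlier picks. Its score is at least $B-L-M\ge1$.

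If $\mathcal C(z')=0$, a leaf comes first. The output gate then trails the remaining leaves by at least $L-1\ge1$, so it is picked after all of them. Its score is then at most $B-\ell L$, which is at most $-1$ in case (ii). ∎

### G. Proof of Theorem 3

**Part (a).** For $q>0$,
$$\frac{d}{d\sigma}\mathbb E|b+\sigma qg|=\beta q\exp\Big(-\frac{b^2}{2q^2\sigma^2}\Big),$$
and $F_j(T)=0$ if $q_j(T)=0$. The derivative of $F_i(T)-F_j(T)$ is thus a combination of at most $2D+1$ exponentials in $\sigma^{-2}$. The difference either vanishes identically or has at most $2D+1$ positive zeros.

Whether a level is good depends only on the signs of these differences for $T\subsetneq S$, $i\in S\setminus T$ and $j\notin T\cup\{i\}$. There are at most $(n-1)s2^{s-1}$ such triples. The number of windows is therefore at most
$$1+(2D+1)(n-1)s2^{s-1}\le2nsD2^s.$$

**Part (b).** Use the graph of Appendix F with $d=s-4$, $\ell=2$, $U=2^{d+2}$ and a single gate negating digit 0. Then $\mathcal C(z)=1$ exactly when $z$ is even.

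We first construct a signal and an increasing list of test levels, the latter independent of $m$, such that at each test level
$$|mP_v-(B+w_vu)|\le\tfrac18\quad\text{for all }v\text{ and all large }m.\tag{6}$$
The values $u-U$ will be integers in $[0,2^d)$ of alternating parity. The values $B$ will lie in $[B_0,\frac54B_0]$ for some $B_0\ge4(M+1)$. With $L=\frac34B_0$, the conditions on $B$, $u$ and $L$ in Lemma 5(ii) then hold.

*The case $D=1$.* Let every sparse vector have entries $x_v=\sqrt{(p+w_v)/m}$, with $p$ large and fixed. Test the levels $\sigma^{-2}=u=U+z$ for $0\le z<2^d$. By (3), condition (6) holds with $B=pu$ and $B_0=pU$. Exactly $2^{d-1}$ test levels have $z$ even.

*The case $D\ge2$.* Put $A(\sigma)=\sum_{a=1}^Dh(a/\sigma)$. Choose a compact interval of levels on which $A_0\le A\le\frac54A_0$ for some $A_0>0$, and choose $D$ points in it. By Lemma 2(i), there are coefficients $c_a$ such that
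$$u(\sigma)=\sigma^{-1}\sum_{a=1}^Dc_ah'(a/\sigma)$$
takes the values $U$ and $U+2^d-1$ alternately at these points.

The intermediate value theorem gives $(D-1)(2^d-1)+1$ test levels at which $u-U$ is an integer in $[0,2^d)$ of alternating parity. At least $D2^{d-3}$ of these integers are even.

For $1\le a\le D$, give the vector with entries $a+\eta w_vc_a$ frequency $\beta/(2\eta m)$. Give the zero vector the remaining frequency. Taylor's formula yields
$$mP_v=A(\sigma)/\eta+w_vu(\sigma)+O(\eta).$$
For a small fixed $\eta$, condition (6) holds with $B=A(\sigma)/\eta$ and $B_0=A_0/\eta$.

*Finding the support.* Add an isolated vertex to the graph. For any $s+1$ fixed atoms, the variables $\sqrt m\langle\phi_i,\phi_j\rangle$, $i<j$, converge jointly to independent standard normals. This follows from the central limit theorem, on writing the atoms as normalized Gaussian vectors. With probability bounded away from zero, every $m\langle\phi_i,\phi_j\rangle^2$ is therefore within $1/(16s)$ of the corresponding edge weight.

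The $\lfloor n/(s+1)\rfloor$ disjoint groups of atoms are independent, so one of them has this property with probability tending to 1. Let $S$ be that group without its isolated vertex.

With probability tending to 1, we also have $\mu=O(\sqrt{\log n/m})=o(1)$. Lemma 4 and (6) then put $m\widetilde F_v$ within $1/8+1/16+o(1)$ of the score of $v$. Every incorrect atom has $m\widetilde F_j\le o(1)$, and the isolated one has $m\widetilde F_j\ge-1/16-o(1)$.

Lemma 5 applies with $\theta=1/m$. The test levels are alternately good and bad, which gives at least $D2^{d-3}=D2^{s-7}$ windows. ∎

### H. Proof of Theorem 4

**Part (a).** Incorrect atoms have $\widetilde F_j(T)=0$ for $T\subsetneq S$. Put $P=\frac2\beta h(1/\sigma)$. For correct atoms, Lemma 4 and (3) give
$$\widetilde F_i(T)=(1+O(\epsilon))P-(1+O(\epsilon))W_i(T).$$

We always have $W_i(T)\le s\mu^2$. The quantity $P$ decreases with $\sigma$ and is at least $\sigma^{-2}-\sigma^{-4}$. For large enough $C$, all correct metrics are therefore positive when $\sigma\le(1-C\epsilon)/(\mu\sqrt s)$.

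Next, consider two correct atoms whose correlation is $\pm\mu$. Once one is picked, the other has $W_i(T)\ge\mu^2$. Since $P\le\sigma^{-2}$, its metric stays negative when $\sigma\ge(1+C\epsilon)/\mu$. No run can then return $S$.

**Part (b).** Deciding whether a circuit $\mathcal C$ outputs 0 on some input is NP-complete. Given $\mathcal C$, build the graph of Appendix F with
$$\ell=\lceil(d+r+1)/\epsilon\rceil,\qquad U=\ell2^{d+2},\qquad L=M(U+2^d).$$
Put $p=\ell M$ and $\theta=(sL)^{-10}$, where $s=\ell+d+r+1\le(1+\epsilon)\ell$. Define
$$x_v=\sqrt{1+w_v/p},\qquad\langle\phi_v,\phi_{v'}\rangle=\sqrt{\theta\,\omega(v,v')}\quad(v\ne v'),$$
and add one incorrect atom orthogonal to all the others.

The Gram matrix is strictly diagonally dominant, hence positive definite. Since $\mu^2=\theta L$ and $w_v\le M$, the instance is $\epsilon$-flat.

Consider the levels
$$\frac1{2\mu\sqrt s}\le\sigma\le\frac{1-\epsilon}{\mu},\tag{7}$$
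and set $B=1/(\theta\sigma^2)=L/(\mu\sigma)^2$ and $u=B/p$. On this range,
$$L+M+1\le(1+\epsilon)L\le B\le4sL,\qquad u\ge1.$$

We have $x_v^2/(\theta\sigma^2)=B+w_vu$. By (3) and Lemma 4, the difference between $\widetilde F_v/\theta$ and the score of $v$ is $O(\theta s^2L^2+\mu s^3L)$. This is below $1/8$ for small $\epsilon_0$, because $s\ge1/\epsilon$. Lemma 5 thus applies throughout (7).

If $\mathcal C$ is identically 1, all levels in (7) are good, and part (a) covers the smaller ones. Hence $\sigma^\star\ge(1-\epsilon)/\mu$.

If $\mathcal C(z)=0$, take the level at which $u=U+z$. Then $B\le\ell L-p$, and
$$\frac1s\le(\mu\sigma)^2=\frac{U+2^d}{\ell(U+z)}<\frac{(1+\epsilon)^2}{s}.$$
This level lies in (7) and is bad by Lemma 5(ii). Hence $\sigma^\star\le(1+\epsilon)/(\mu\sqrt s)$.

All the parameters have polynomially many bits. Rounding the square roots to polynomially many bits changes the scores by less than $1/8$, and changes $\mu$ by less than the slack in the inequalities above. The reduction therefore runs in polynomial time. ∎
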